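# A Sharp Error Bound and Linear Convergence of Derivative-Free Methods for Large-Scale Monotone Equations with a Gaussian Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear convergence of matrix-free methods for monotone equations is usually proved by assuming an error bound. This paper shows that Gaussian noise in the right-hand side supplies that bound. Let $F$ be any monotone mapping, let $X$ be a fixed bounded set of Gaussian width $w(X)$, and let $b$ have independent Gaussian entries of variance $\sigma^2$. With probability at least $1-\delta$, any solution $x^*\in X$ of $F(x)=b$ satisfies $\|x-x^*\|\le K\|F(x)-b\|$ for all $x\in X$, where $K=8000\,w(X)/(\sigma\delta)$. The estimate also holds for set-valued monotone mappings, and in that class it is sharp for every $X$, up to the numerical constant. Suppose further that $F$ is $L$-Lipschitz and that $X$ contains the initial point, a solution and the nearby approximate solutions. Then conjugate gradient projection methods with bounded sufficient descent directions converge linearly from the first iteration. A restarted method with $O(n)$ storage needs $O((1+LK)\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$, or $O(\sqrt{1+LK}\log(1/\varepsilon))$ if $F$ is a gradient. Among methods that are not given $X$, these dependences on $LK$ are optimal up to logarithmic factors.

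**Keywords:** monotone equations; error bound; projection method; smoothed analysis; Gaussian width

## 1. Introduction

We study large systems of equations

$$F(x)=b, \tag{1}$$

in which $F:\mathbb R^n\to\mathbb R^n$ is available through its values and is monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge0\qquad\text{for all }x,y\in\mathbb R^n. \tag{2}$$

Examples include the optimality conditions of convex programs and convex-concave games, and fixed point problems for nonexpansive mappings. Methods for (1) can be grouped by the storage they need.

Newton-type and quasi-Newton methods [1,2] converge quickly under smoothness and regularity assumptions, and ellipsoid methods [3] have a cost polynomial in $n$ and $\log(1/\varepsilon)$. These methods work with $n\times n$ matrices.

Derivative-free projection methods store only a few vectors. They pair the hyperplane projection of Solodov and Svaiter [1] with a spectral gradient direction [4] or a conjugate gradient direction [5]. Our starting point is the Hestenes-Stiefel-type method of Dai and Zhu [6]. Their convergence theorem concerns monotone Lipschitz mappings and gives no rate. In this generality the worst case is slow. If a solution lies within distance $R$ of the initial point and $n$ is large, the best deterministic methods need on the order of $LR/\varepsilon$ evaluations to reach residual $\varepsilon$ [7,8].

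Faster rates are normally obtained by assuming an *error bound*

$$\|x-x^*\|\le K\|F(x)-b\|, \tag{3}$$

or a version of it for nonisolated solutions [9–11]. This assumption is hard to verify and can fail. It fails at $b=0$ for the test problem $F_i(x)=x_i-\sin x_i$ of [6]. We therefore ask how large $K$ is when $F$ is arbitrary but the data $b$ are noisy. Following the smoothed analysis of Spielman and Teng [12], we take

$$b=\bar b+\sigma g,\qquad g\sim N(0,I_n),\qquad \sigma>0, \tag{4}$$

with $F$ and $\bar b$ fixed before $g$ is drawn. The task is to solve the perturbed equation to arbitrary accuracy.

Two kinds of results come closest to this question. First, Mignot's differentiability theorem [13] yields a local error bound for almost every solvable right-hand side, with no control of its constant or its neighborhood. Quantitative regularity estimates for monotone mappings and convex functions [14,15] have constants that depend on the dimension. Second, polynomial smoothed bounds are known for special problems with linear data, such as binary optimization [16] and linear programming [17]. In particular, Anagnostides and Sandholm [18] proved a polynomial error bound for matrix games in which every entry is perturbed. We know of no such bound for general nonlinear monotone mappings.

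Our answer is expressed through the Gaussian width of a bounded set,

$$w(X)=\mathbb E\sup_{x\in X}g^Tx .$$

A Euclidean ball of radius $R$ has width at most $R\sqrt n$. An $\ell_1$-ball of radius $R$ has width at most $R\sqrt{2\ln(2n)}$.

There are three contributions. The first is the main result, Theorem 1. For every monotone mapping, with probability at least $1-\delta$, inequality (3) holds for all $x\in X$ and all solutions $x^*\in X$, with $K=O(w(X)/(\sigma\delta))$. No continuity is assumed, and the dimension enters only through $w(X)$. The second is a set of explicit global linear rates for matrix-free methods, when $F$ is Lipschitz and $X$ localizes the solution in the sense of Definition 1. These extend to variational inequalities on compact convex sets and to the games of [18]. The third is a set of lower bounds. The width is the correct quantity for every $X$, and the dependence of our best evaluation counts on $Lw(X)/\sigma$ is optimal up to logarithmic factors among methods that are not given $X$.

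Section 2 describes the algorithms and proves the error bound. Section 3 derives the convergence rates. Section 4 establishes the lower bounds on four test problems, and Section 5 concludes.

## 2. Algorithms and the Error Bound Property

Write $H(x)=F(x)-b$ and $H_k=H(x_k)$. The algorithms use the following assumption.

**Assumption 1.** *The mapping $F$ satisfies (2), and $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y$, where $L>0$.*

The first algorithm is the standard projection scheme with the line search of [4]. It accepts any directions such that, for fixed $c_1,c_2>0$,

$$H_k^Td_k\le-c_1\|H_k\|^2,\qquad \|d_k\|\le c_2\|H_k\|. \tag{5}$$

**Algorithm 1: Derivative-free projection method.**

- **Step 0.** Choose $x_0$, positive numbers $\varepsilon,\beta,\eta$, and $\rho\in(0,1)$. Put $k=0$.
- **Step 1.** Stop if $\|H_k\|\le\varepsilon$. Otherwise choose $d_k$ satisfying (5).
- **Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ with $-H(x_k+\alpha d_k)^Td_k\ge\eta\alpha\|d_k\|^2$. Put $z_k=x_k+\alpha_kd_k$.
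- **Step 3.** Put $x_{k+1}=x_k-\dfrac{H(z_k)^T(x_k-z_k)}{\|H(z_k)\|^2}H(z_k)$, increase $k$ by one, and return to Step 1.

**Remark 1.** The Hestenes-Stiefel-type direction of [6] is $d_0=-H_0$ and

$$d_k=-H_k+\left(\frac{H_k^Ty}{d_{k-1}^T\hat y}-\mu\frac{\|y\|^2H_k^Td_{k-1}}{(d_{k-1}^T\hat y)^2}\right)d_{k-1},\qquad \hat y=y+\gamma\alpha_{k-1}d_{k-1},$$

with $\mu>1/4$ and $\gamma>0$. We take $y=F(z_{k-1})-F(x_{k-1})$. This is the difference used to derive inequality (30) of [6], although the definition printed there is $F(x_k)-F(x_{k-1})$. Then $d_{k-1}^T\hat y\ge\gamma\alpha_{k-1}\|d_{k-1}\|^2$ and $\|y\|\le L\alpha_{k-1}\|d_{k-1}\|$. Hence (5) holds with $c_2=1+L/\gamma+\mu L^2/\gamma^2$ and, by the proof of [6, Theorem 1], with $c_1=1-1/(4\mu)$.

The second algorithm is a restarted inexact proximal point method [9]. Given $x$ and $0<\lambda\le L$, put $H_\lambda(y)=H(y)+\lambda(y-x)$. Let $S_\lambda(x)$ be the result of $\lceil12L/\lambda\rceil$ extragradient steps

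$$\bar y=y-\tfrac1{4L}H_\lambda(y),\qquad y^+=y-\tfrac1{4L}H_\lambda(\bar y), \tag{6}$$

started from $y=x$. If $F$ is known to be a gradient, the *gradient variant* instead takes $\lceil12\sqrt{L/\lambda}\rceil$ steps of Nesterov's accelerated method, in the form given in [19], with gradient $H_\lambda$ and steplength $1/(2L)$.

**Algorithm 2: Restarted derivative-free method.**

- **Step 0.** Given $x_0$, $L$ and $0<\varepsilon<\|H(x_0)\|$, put $m=\lceil\log_2(\|H(x_0)\|/\varepsilon)\rceil$ and $j=0$.
- **Step 1.** Put $\lambda=2^{-j}L$ and $x=x_0$. Replace $x$ by $S_\lambda(x)$ a total of $m+j$ times.
- **Step 2.** Stop if $\|H(x)\|\le\varepsilon$. Otherwise increase $j$ by one and return to Step 1.

Algorithm 2 stores a fixed number of vectors, as does Algorithm 1 with the direction of Remark 1. Neither uses $X$, $\sigma$ or $K$.

We now turn to the error bound. A set $M\subset\mathbb R^n\times\mathbb R^n$ is *monotone* if $(v-v')^T(x-x')\ge0$ for all $(x,v),(x',v')\in M$. The graph of $F$ is an example.

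**Theorem 1.** *Let $M$ be a monotone set, let $X\subset\mathbb R^n$ be nonempty and bounded, and let $t>0$. Under (4), there is a Borel set $E\subset\mathbb R^n$ with*

$$\mathbb P(b\in E)\le\frac{8000\,w(X)}{\sigma t} \tag{7}$$

*such that, for every $b\notin E$,*

$$\|x-x^*\|\le t\|v-b\|\quad\text{whenever } x^*,x\in X\text{ and }(x^*,b),(x,v)\in M. \tag{8}$$

The proof uses three published results.

**(F1)** (Debrunner and Flor [20].) Let $X$ be nonempty, compact and convex, let $M\subset X\times\mathbb R^n$ be monotone, and let $\phi:X\to\mathbb R^n$ be continuous. Then $M\cup\{(x,\phi(x))\}$ is monotone for some $x\in X$.

**(F2)** (Vitale [21], the Gaussian form of an inequality of McMullen.) For nonempty bounded $Y\subset\mathbb R^n$,
$$\mathbb E\exp\sup_{y\in Y}\left(g^Ty-\tfrac12\|y\|^2\right)\le e^{w(Y)}.$$

**(F3)** (Hopf's maximal ergodic inequality; see [22].) Let $Q$ be a positive linear contraction of $L^1(\mathbb P)$ with $Q1=1$. For integrable $f\ge0$ and $a>0$,
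$$\mathbb P\Big(\sup_{m\ge1}\frac1m\sum_{j=0}^{m-1}Q^jf>a\Big)\le\frac{\mathbb Ef}{a}.$$

The plan is as follows. Minty's parametrization [23] turns $M$ into a nonexpansive mapping, and we bound the total volume lost by that mapping. We then show that a single violation of (8) forces a fixed loss of volume under a Gaussian kernel near $b$. Finally, (F3) shows that such points $b$ are rare. Bounding difference quotients by maximal functions is classical, and the use of (F3) to avoid exponential dependence on dimension goes back to Stein and Strömberg [24]. The main new step is Lemma 2.

We begin with some reductions. Replacing $v$ by $(v-\bar b)/\sigma$ and $t$ by $\sigma t$, we may assume $b=g$. Discard all pairs of $M$ whose first component is outside $X$. Replace $X$ by its closed convex hull, which has the same width $w=w(X)$. By Zorn's lemma, enlarge $M$ to a set that is maximal among the monotone subsets of $X\times\mathbb R^n$. This set is closed. Since $w(\{x,x'\})=\|x-x'\|/\sqrt{2\pi}$, we have

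$$\operatorname{diam}X\le\sqrt{2\pi}\,w. \tag{9}$$

Fix $\tau>0$. By (F1) with $\phi(x)=u-\tau x$ and by maximality, every $u\in\mathbb R^n$ has the form $u=v+\tau x$ with $(x,v)\in M$. For two such representations, monotonicity gives

$$\|u-u'\|^2\ge\|v-v'\|^2+\tau^2\|x-x'\|^2. \tag{10}$$

Thus $T(v+\tau x)=v$ defines a nonexpansive mapping of $\mathbb R^n$, with $u-T(u)\in\tau X$. Applying (F1) with constant $\phi$ shows that $T$ is onto.

Let $\varphi_s$ be the density of $N(0,s^2I_n)$, and let $\varphi=\varphi_1$.

**Lemma 1.** *There is a nonnegative Borel measure $\nu$ such that, for every Borel function $f\ge0$,*

$$\int f(T(u))\,du=\int f(v)\,dv+\int f\,d\nu. \tag{11}$$

*Moreover, $\int\varphi\,d\nu\le e^{\tau w}-1$.*

**Proof.** Nonexpansive mappings do not increase Lebesgue measure, and $T$ is onto. Hence $\operatorname{vol}T^{-1}(B)\ge\operatorname{vol}B$ for every Borel set $B$. The left side is finite for bounded $B$, because $T^{-1}(B)\subset B+\tau X$. So the image of Lebesgue measure under $T$ equals Lebesgue measure plus a nonnegative measure $\nu$. This is (11). By (F2),

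$$1+\int\varphi\,d\nu=\int\varphi(T(u))\,du\le\int\max_{x\in X}\varphi(u-\tau x)\,du=\mathbb E\exp\max_{x\in X}\Big(\tau g^Tx-\frac{\tau^2}2\|x\|^2\Big)\le e^{\tau w}.\qquad\square$$

For $\theta>0$, put $s(\theta)=\sqrt{1-e^{-2\theta}}$, and define

$$V_\theta(b)=\int\varphi_{s(\theta)}(v-e^{-\theta}b)\,d\nu(v),\qquad \Delta(b)=\max_{x,x'\in X}b^T(x-x').$$

For $a_1,a_2\ge0$, let

$$\Lambda(a_1,a_2)=\min\{\max\{a_1,a_2\},\,2a_1\}.$$

This function is positively homogeneous and nondecreasing in each variable. If $f_1,f_2$ are Gaussian densities with covariance $s^2I_n$ and means at distance $as$, then

$$\int\Lambda(f_1,f_2)=\Psi(a):=\mathbb E\,\Lambda\big(1,e^{aZ-a^2/2}\big),\qquad Z\sim N(0,1). \tag{12}$$

Indeed, $f_2/f_1$ has the law of $e^{aZ-a^2/2}$ under $f_1$. In particular, $\Psi$ does not depend on $n$.

**Lemma 2.** *Let $(x_1,v_1),(x_2,v_2)\in M$ with $v_1=b$, and put $u_i=v_i+\tau x_i$. For $\theta>0$ and $s=s(\theta)$,*

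$$2V_\theta(b)\ge e^{-\tau\Delta(b)}\,\Psi\Big(\frac{\|u_1-u_2\|}s\Big)-\Psi\Big(\frac{\|v_1-v_2\|}s\Big). \tag{13}$$

*Furthermore, $\Psi(a)\le1+0.4a$ for all $a\ge0$, and $\Psi(a)\ge1.08$ for $1\le a\le2$.*

**Proof.** Put $c=(1-e^{-\theta})b$. For $i=1,2$, define

$$f_i(v)=\varphi_s(v-v_i+c),\qquad \tilde f_i(u)=\varphi_s(u-u_i+c).$$

Then $\int f_1\,d\nu=V_\theta(b)$. Write an arbitrary $u$ as $v+\tau x$ with $(x,v)\in M$. By (10) and the inequality $1-e^{-\theta}\le s^2$,

$$\begin{aligned}\|u-u_i+c\|^2-\|v-v_i+c\|^2&=\|u-u_i\|^2-\|v-v_i\|^2+2\tau c^T(x-x_i)\\&\ge-2\tau s^2\Delta(b).\end{aligned}$$

Therefore $f_i(T(u))\ge e^{-\tau\Delta(b)}\tilde f_i(u)$ for both $i$. The properties of $\Lambda$ give

$$\Lambda\big(f_1(T(u)),f_2(T(u))\big)\ge e^{-\tau\Delta(b)}\Lambda\big(\tilde f_1(u),\tilde f_2(u)\big).$$

Integrate over $u$ and use (11) and (12). The result is

$$\Psi\Big(\frac{\|v_1-v_2\|}s\Big)+\int\Lambda(f_1,f_2)\,d\nu\ge e^{-\tau\Delta(b)}\Psi\Big(\frac{\|u_1-u_2\|}s\Big).$$

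Since $\Lambda(f_1,f_2)\le2f_1$, this proves (13).

For the upper estimate,

$$\Psi(a)\le\mathbb E\max\{1,e^{aZ-a^2/2}\}=1+\mathbb P(|Z|\le a/2)\le1+a/\sqrt{2\pi}.$$

For the lower estimate, $\Psi(a)\ge1+\mathbb P(Z\ge a/2+(\ln2)/a)$. The threshold is convex in $a$ and is less than $1.35$ at $a=1$ and $a=2$. Finally, $\mathbb P(Z\ge1.35)>0.08$. $\square$

**Proof of Theorem 1.** Let $E$ be the set of $b$ for which (8) fails for the enlarged $M$ and $X$. It is a projection of a countable union of compact sets, so it is Borel. Choose $\tau=40/t$. We must prove $\mathbb P(g\in E)\le200\tau w$, so we may assume $\tau w\le1/6$.

Take $b\in E$ with $\tau\Delta(b)\le1/60$. There are pairs $(x_1,v_1),(x_2,v_2)\in M$ with $v_1=b$ and $\|x_1-x_2\|>tr$, where $r=\|v_1-v_2\|$. Put $\ell=\|u_1-u_2\|$. By (10) and (9),

$$40r<\tau\|x_1-x_2\|\le\ell\le r+\tau\|x_1-x_2\|\le\tfrac{41}{40}\sqrt{2\pi}\,\tau w\le\tfrac12 .$$

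Choose $\Theta>0$ with $s(\Theta)=\ell$. The function $s(\theta)^2$ is increasing and concave and vanishes at zero. Hence, for $\theta\in[\Theta/4,\Theta]$, we have $\ell/2\le s(\theta)\le\ell$. It follows that $\ell/s(\theta)\in[1,2]$ and $r/s(\theta)\le1/20$. Lemma 2 yields

$$V_\theta(b)\ge\tfrac12\left(\tfrac{59}{60}\cdot1.08-1.02\right)>\tfrac1{50}\qquad\text{for all }\theta\in[\Theta/4,\Theta]. \tag{14}$$

Consider the Ornstein-Uhlenbeck operator $Q_hf(b)=\mathbb Ef(e^{-h}b+s(h)g)$. It satisfies the hypotheses of (F3) for the standard Gaussian measure. Gaussian convolution and Tonelli's theorem give

$$Q_hV_\theta=V_{\theta+h},\qquad \mathbb EV_h(g)=\int\varphi\,d\nu .$$

By (F3) and Lemma 1, the set

$$E_h=\Big\{b:\ \sup_{m\ge1}\frac1m\sum_{j=1}^mV_{jh}(b)>\frac1{70}\Big\}$$

has probability at most $70(e^{\tau w}-1)\le77\tau w$.

Take $m=\lfloor\Theta/h\rfloor$. As $h\to0$, the fraction of indices $j\le m$ with $jh\ge\Theta/4$ tends to $3/4$. Since $\frac34\cdot\frac1{50}>\frac1{70}$, inequality (14) shows that our point $b$ belongs to $E_h$ for all sufficiently small $h$. Fatou's lemma, applied along $h=1,1/2,1/3,\dots$, gives

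$$\mathbb P\big(g\in E,\ \tau\Delta(g)\le1/60\big)\le77\tau w.$$

Since $\mathbb E\Delta(g)=2w$, Markov's inequality gives $\mathbb P(\tau\Delta(g)>1/60)\le120\tau w$. Adding the two estimates proves (7). $\square$

## 3. Global Convergence Analysis

To apply Theorem 1, we need a fixed set that contains the solution and the relevant approximate solutions. This set may depend on $F$, $\bar b$, $\sigma$ and $x_0$, but not on $g$.

**Definition 1.** *A bounded set $X$ containing $x_0$ localizes $b$ if (1) has a solution $x^*$ such that $X$ contains every point $x$ with*

$$\|F(x)-b\|\le\sigma\qquad\text{and}\qquad\|x-x^*\|\le\|x_0-x^*\|.$$

For example, the ball of radius $2R$ about $x_0$ localizes every $b$ for which a solution lies within distance $R$ of $x_0$. Its width is at most $2R\sqrt n$.

Fix a bounded set $X\ni x_0$ with at least two points, fix $\delta\in(0,1)$, and put

$$K=\frac{8000\,w(X)}{\sigma\delta}. \tag{15}$$

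Let $E$ be the set given by Theorem 1 for the graph of $F$ and $t=K$, so that $\mathbb P(b\in E)\le\delta$. We call $b$ *good* if $X$ localizes $b$ and $b\notin E$. Thus, if $X$ localizes $b$ with probability at least $1-\delta'$, then $b$ is good with probability at least $1-\delta-\delta'$. For a good $b$, let $x^*$ be as in Definition 1, and put $D=\|x_0-x^*\|$.

**Lemma 3.** *If $b$ is good, then $\|x-x^*\|\le K\|H(x)\|$ whenever $\|x-x^*\|\le D$.*

**Proof.** If $\|H(x)\|\le\sigma$, then $x,x^*\in X$ and (8) applies. Otherwise (9) gives $\|x-x^*\|\le D\le\sqrt{2\pi}\,w(X)\le K\sigma\le K\|H(x)\|$. $\square$

The next theorem holds simultaneously for all direction rules satisfying (5), because $E$ does not depend on the algorithm.

**Theorem 2.** *Let Assumption 1 hold, let $b$ be good, and put*

$$\underline\alpha=\min\Big\{\beta,\frac{\rho c_1}{(L+\eta)c_2^2}\Big\},\qquad c_3=\frac{\eta\,\underline\alpha^2c_1^2}{1+L\beta c_2}.$$

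*Every iteration of Algorithm 1 satisfies*

$$\|x_{k+1}-x^*\|^2\le\Big(1-\frac{c_3^2}{K^2}\Big)\|x_k-x^*\|^2. \tag{16}$$

*For $\varepsilon<\|H(x_0)\|$, the algorithm stops within $\lceil2(K/c_3)^2\ln(LD/\varepsilon)\rceil$ iterations. Each iteration uses at most $2+\log_{1/\rho}(\beta/\underline\alpha)$ evaluations.*

**Proof.** By (5) and Lipschitz continuity,

$$-H(x_k+\alpha d_k)^Td_k\ge(c_1/c_2^2-L\alpha)\|d_k\|^2.$$

Every $\alpha\le c_1/((L+\eta)c_2^2)$ therefore passes the line search. Hence $\alpha_k\ge\underline\alpha$, which also bounds the number of evaluations. Since $\|d_k\|\ge c_1\|H_k\|$ and $\|H(z_k)\|\le(1+L\beta c_2)\|H_k\|$, we obtain

$$\|x_{k+1}-x_k\|=\frac{-\alpha_kH(z_k)^Td_k}{\|H(z_k)\|}\ge\frac{\eta\alpha_k^2\|d_k\|^2}{\|H(z_k)\|}\ge c_3\|H_k\|.$$

As in [1], $x_{k+1}$ is the projection of $x_k$ onto the half-space $\{x:H(z_k)^T(x-z_k)\le0\}$, which contains $x^*$ by monotonicity. Thus

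$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-c_3^2\|H_k\|^2.$$

All iterates lie within distance $D$ of $x^*$, so Lemma 3 gives (16). Finally, $\|H_k\|\le LD\exp(-kc_3^2/(2K^2))$. $\square$

Algorithm 2 improves the factor $K^2$. We first record the accuracy of its inner loop.

**Lemma 4.** *Under Assumption 1, let $\hat x$ be the unique zero of $H_\lambda$. Then $\|S_\lambda(x)-\hat x\|\le\frac14\|x-\hat x\|$. If $F$ is a gradient, the same holds for the gradient variant.*

**Proof.** The mapping $H_\lambda$ is $\lambda$-strongly monotone and $2L$-Lipschitz. The standard extragradient estimate (see [10]) gives

$$\|y^+-\hat x\|^2\le\|y-\hat x\|^2-\frac{\lambda}{2L}\|\bar y-\hat x\|^2-\frac34\|y-\bar y\|^2\le\Big(1-\frac\lambda{4L}\Big)\|y-\hat x\|^2.$$

After $\lceil12L/\lambda\rceil$ steps, the squared distance has been multiplied by at most $e^{-3}<1/16$.

In the gradient variant, write $H_\lambda=\nabla f$. By strong convexity and [19, Theorem 4.4], the $N$-th iterate satisfies

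$$\frac\lambda2\|y_N-\hat x\|^2\le f(y_N)-f(\hat x)\le\frac{4L\|x-\hat x\|^2}{(N+1)^2}.$$

The claim follows from $N\ge12\sqrt{L/\lambda}$. $\square$

**Theorem 3.** *Let Assumption 1 hold, let $b$ be good, and put $\kappa=1+LK$. Algorithm 2 returns a point with $\|F(x)-b\|\le\varepsilon$ after at most*

$$C\kappa\ln\frac{2\kappa\|H(x_0)\|}{\varepsilon}$$

*evaluations, where $C$ is an absolute constant. If $F$ is a gradient, the gradient variant satisfies this bound with the leading factor $\kappa$ replaced by $\sqrt\kappa$.*

**Proof.** Let $J$ be the least integer $j\ge0$ with $2^j\ge4LK$. Then $2^J\le8\kappa$, and $\lambda K\le1/4$ in round $J$.

Suppose $\|x-x^*\|\le D$. Since $H(\hat x)=\lambda(x-\hat x)$, monotonicity gives $(x-\hat x)^T(\hat x-x^*)\ge0$. Hence both $\|x-\hat x\|$ and $\|\hat x-x^*\|$ are at most $\|x-x^*\|$. By Lemmas 3 and 4,

$$\|S_\lambda(x)-x^*\|\le\tfrac14\|x-\hat x\|+K\lambda\|x-\hat x\|\le\tfrac12\|x-x^*\|. \tag{17}$$

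Lemma 3 also gives $D\le K\|H(x_0)\|$. At the end of round $J$, therefore,

$$\|H(x)\|\le L2^{-m-J}D\le\lambda K2^{-m}\|H(x_0)\|\le\varepsilon.$$

Round $j$ costs $O((m+j)2^j)$ evaluations, or $O((m+j)2^{j/2})$ in the gradient variant. Summing over $j\le J$ proves the theorem. $\square$

**Remark 2.** Suppose that, with high probability, a solution lies within distance $R$ of $x_0$, and that the noise level $\sigma\sqrt n$ is a fixed fraction of $LR$. For fixed $\delta$ we get $\kappa=O(n)$. A monotone Lipschitz gradient system is then solved in $O(\sqrt n\,\ln(2nLR/\varepsilon))$ evaluations, without strong convexity. A single finite-difference Jacobian costs $n$ evaluations.

Theorem 1 permits set-valued mappings, so it also covers constraints. Let $N_\Omega$ denote the normal cone mapping of a convex set $\Omega$.

**Corollary 1.** *Let $\Omega$ be compact and convex with at least two points, and let $F$ be monotone and $L$-Lipschitz on $\Omega$. Define $K$ by (15) with $X=\Omega$. With probability at least $1-\delta$, the variational inequality $b\in F(x)+N_\Omega(x)$ has a unique solution, and the distance from any point of $\Omega$ to it can be halved with $O(1+LK)$ evaluations and projections onto $\Omega$.*

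**Proof.** A solution exists by compactness and continuity. Apply Theorem 1 to the graph of $F+N_\Omega$. Taking $v=b$ in (8) gives uniqueness. Put $\lambda=\min\{L,1/(4K)\}$, and project both steps of (6) onto $\Omega$. The estimate in Lemma 4 is unchanged, with $\hat x$ now defined by

$$b+\lambda(x-\hat x)\in F(\hat x)+N_\Omega(\hat x).$$

Monotonicity gives $\|x-\hat x\|\le\|x-x^*\|$, and (8) gives $\|\hat x-x^*\|\le K\lambda\|x-\hat x\|$. Thus (17) holds. $\square$

For subsets of an $\ell_1$-ball of radius $R$, the cost of one halving is $O(1+LR\sqrt{\ln(2n)}/(\sigma\delta))$. The next consequence concerns the perturbation model of [18].

**Corollary 2.** *Consider a zero-sum game with $m\times m$ payoff matrix $B=\bar B+\sigma_0\Xi$, where $m\ge2$, $\sigma_0>0$ and $\Xi$ has independent standard Gaussian entries. With probability at least $1-\delta$, a point within distance $\varepsilon\le1/2$ of the equilibrium can be computed with*

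$$O\Big(\Big(1+\frac{\|B\|\sqrt{m\ln m}}{\sigma_0\delta}\Big)\ln\frac1\varepsilon\Big)$$

*products with $B$ and $B^T$ and projections onto the simplex, where $\|B\|$ is the spectral norm.*

**Proof.** Let $\Omega$ be the product of the two simplices, so that $w(\Omega)\le2\sqrt{2\ln m}$ and $\operatorname{diam}\Omega=2$. The equilibria are the zeros of $F_B+N_\Omega$, where $F_B(x,y)=(By,-B^Tx)$.

Put $\Pi=I-\mathbf 1\mathbf 1^T/m$, $\xi=\Pi\Xi\mathbf 1/m$ and $\zeta=\Pi\Xi^T\mathbf 1/m$. Write $\Xi=\Xi_0+\xi\mathbf 1^T+\mathbf 1\zeta^T$. This decomposition is orthogonal, so $\Xi_0,\xi,\zeta$ are independent. Both $\xi$ and $\zeta$ have covariance $\Pi/m$.

The cones $N_\Omega$ absorb multiples of $(\mathbf 1,0)$ and $(0,\mathbf 1)$. Consequently

$$F_B+N_\Omega=F_{\bar B+\sigma_0\Xi_0}+N_\Omega-b,$$

where $b$ is $\sigma_0(-\xi,\zeta)$ plus any such multiples. Suitable independent Gaussian multiples make $b\sim N(0,\sigma_0^2I/m)$. Condition on $\Xi_0$ and apply Theorem 1 with $\sigma=\sigma_0/\sqrt m$. This gives an error bound for $F_B+N_\Omega$ with $K=O(\sqrt{m\ln m}/(\sigma_0\delta))$. The proof of Corollary 1, with $L=\|B\|$, finishes the argument. $\square$

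## 4. Test Problems and Lower Bounds

We test the sharpness of the results on four problems that can be analyzed exactly. Throughout this section $\bar b=0$, $\sigma=1$ and $x_0=0$.

**Problem 1.** *Solve $b\in N_P(x)$, where $P$ is a polytope.*

This problem shows that $w(X)$ cannot be replaced by a quantity of smaller order for any $X$.

**Theorem 4.** *For every bounded set $X$ with at least two points, there is a polytope $P$ with the following property. If $M$ is the graph of $N_P$, then (8) fails with probability at least $w(X)/t$ for all sufficiently large $t$.*

**Proof.** Choose $P$ with vertices in $X$ and $w(P)\ge\frac34w(X)$. For each edge $e$, let $|e|$ be its length, $\hat e$ a unit vector along it, and $C_e\subset\hat e^\perp$ its normal cone. Let $\gamma_e$ be the standard Gaussian measure on $\hat e^\perp$. The formula for the first intrinsic volume of a polytope [21,25] reads

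$$\sqrt{2\pi}\,w(P)=\sum_e|e|\,\gamma_e(C_e).$$

Choose a compact subset $C_e'$ of the relative interior of each $C_e$. Consider $b=v+a\hat e$ with $v\in C'_e$ and $|a|<|e|/t$. For large $t$, uniformly in $v$, one endpoint $x^*$ of $e$ maximizes $b^Tx$ over $P$, so $b\in N_P(x^*)$. The other endpoint $x$ satisfies $v\in N_P(x)$ and

$$\|x-x^*\|=|e|>t\|v-b\|.$$

Thus (8) fails. For large $t$, the sets of such $b$ belonging to different edges are disjoint. Their total probability is

$$\frac{2+o(1)}{\sqrt{2\pi}\,t}\sum_e|e|\,\gamma_e(C'_e).$$

Letting the sets $C'_e$ exhaust the relative interiors gives

$$\liminf_{t\to\infty}\ t\,\mathbb P\big(\text{(8) fails}\big)\ge2w(P)\ge\tfrac32w(X).\qquad\square$$

**Problem 2.** *Solve (1) with $F_i(x)=\operatorname{sign}(x_i)\max\{|x_i|-1,0\}$, $i=1,\dots,n$.*

Here $F$ is a monotone, $1$-Lipschitz gradient. Let $X$ be the ball of radius $3\sqrt n$ about the origin, so that $w(X)\le3n$. The solution $x^*=b+\operatorname{sign}(b)$ lies in $X$ with probability tending to one. Setting its $i$-th coordinate to zero moves it by at least $1$, keeps it in $X$, and leaves residual $|b_i|$. The constant in (3) is therefore at least $1/\min_i|b_i|$. This exceeds $n$ with probability tending to $1-e^{-\sqrt{2/\pi}}>1/2$. So the order $w(X)/\sigma$ occurs with constant probability even under Assumption 1.

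**Problem 3.** *Solve (1) with $F(x)=\omega(-x_2,x_1)^T$, where $n=2$ and $0<\omega\le L=1$.*

A ball of radius $O(1/\omega)$ localizes $b$ with probability $0.99$, so $K=O(1/\omega)$ for fixed $\delta$. Every hyperplane in Algorithm 1 passes through $x^*$. Moreover,

$$\|x_{k+1}-x_k\|\le\|z_k-x_k\|\le\beta c_2\omega\|x_k-x^*\|.$$

Pythagoras' theorem gives

$$\|x_{k+1}-x^*\|^2\ge(1-\beta^2c_2^2\omega^2)\|x_k-x^*\|^2.$$

Thus, for fixed algorithm parameters, no direction rule satisfying (5) improves the power of $K$ in (16).

**Problem 4.** *Solve (1) with (a) $F(x)=(I-U)x$ or (b) $F(x)=(2I-U-U^T)x$, where $U$ is an orthogonal matrix.*

Both mappings are monotone, with $L=2$ and $L=4$ respectively, and the second is a gradient. The next argument follows the use of rotation invariance in lower bounds for matrix-vector queries; see [26].

**Theorem 5.** *Let $n\ge6$ be even. Consider any randomized method that is given $b$ and has access to $F$ only through evaluations at points of its choice. Suppose it uses at most $n-2$ evaluations in case (a), or at most $n/2-2$ in case (b). Then there are an orthogonal matrix $U$ and a set $X$ such that:*

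1. *$X$ localizes $b$ with probability at least $0.99$;*
2. *$w(X)\le66\,n\ln(2\pi n)$ in case (a), and $w(X)\le66\pi n^2$ in case (b);*
3. *the method returns a point with $\|F(x)-b\|\le0.1$ with probability at most $0.16$.*

**Proof.** Append one evaluation at the output point, so that success is determined by the observed values. In both cases the run can be simulated with at most $n-1$ products with $U$ or $U^T$. Each product reveals a relation $Up_i=q_i$.

Draw $U$ from Haar measure on $O(n)$, independently of $b$ and of the random choices of the method. Fix the latter two. By induction on the number of products, the conditional law of $U$ given the observations is uniform on

$$\{W\in O(n):Wp_i=q_i\ \text{ for all } i\}.$$

Indeed, this set is a coset of the stabilizer of the $p_i$, and also of the stabilizer of the $q_i$. Conditioning its invariant measure on one more product gives the invariant measure on the smaller coset.

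Some unit vector is orthogonal to all the $p_i$. Multiplying $U$ on the right by the reflection in that vector preserves the conditional law and changes the sign of $\det U$. Therefore the success probability is the same given $\det U=1$ as given $\det U=-1$.

Suppose $\det U=-1$. Since $n$ is even, $Ue=e$ for some unit vector $e$. Then $e^TF(x)=0$ for every $x$, and success requires $|e^Tb|\le0.1$. This has probability at most $0.08$. Hence the success probability, averaged over Haar measure on $SO(n)$, is also at most $0.08$.

The eigenvalues of $U\in SO(n)$ are $e^{\pm i\theta_j}$ with $\theta_j\in[0,\pi]$. Under Haar measure, the angles have intensity

$$\frac1\pi\Big(1+2\sum_{k=1}^{n/2-1}\cos^2k\theta\Big)\le\frac n\pi;$$

see [27]. So the probability that some angle is below $1/(2n)$ is less than $1/6$.

Let $G$ be the inverse of the matrix of $F$, which exists almost surely, and put $S=(G^TG)^{1/2}$. Since $|1-e^{i\theta}|\ge2\theta/\pi$,

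$$\operatorname{tr}S\le\pi\sum_j\theta_j^{-1}\ \text{ in case (a)},\qquad \operatorname{tr}S\le\frac{\pi^2}2\sum_j\theta_j^{-2}\ \text{ in case (b)}.$$

When restricted to angles at least $1/(2n)$, these expressions have expectations at most $n\ln(2\pi n)$ and $\pi n^2$. By Markov's inequality, with probability at least $1/2$ we have $\operatorname{tr}S\le6n\ln(2\pi n)$ in case (a), or $\operatorname{tr}S\le6\pi n^2$ in case (b). Some $U$ in this event has success probability at most $0.16$.

For this $U$, take

$$X=\{x:\|S^{-1/2}x\|\le11\sqrt{\operatorname{tr}S}\}.$$

Then $w(X)=11\sqrt{\operatorname{tr}S}\;\mathbb E\|S^{1/2}g\|\le11\operatorname{tr}S$. Since $G$ is normal, $\|S^{-1/2}x\|=\|S^{1/2}F(x)\|$. By Markov's inequality, $\|S^{1/2}b\|\le10\sqrt{\operatorname{tr}S}$ with probability at least $0.99$. On that event, every $x$ with $\|F(x)-b\|\le1$ belongs to $X$, so $X$ localizes $b$. $\square$

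**Remark 3.** Let $\chi$ be an upper bound on $Lw(X)/\sigma$. By Theorem 5, a method that is not given $X$ needs $\Omega(\chi/\ln\chi)$ evaluations in general, and $\Omega(\sqrt\chi)$ for gradients, to reach residual $\sigma/10$ with probability above $0.16$. For the same accuracy, Theorem 3 with $\delta=0.01$ gives success probability at least $0.98$ within $O(\chi\ln\chi)$ and $O(\sqrt\chi\ln\chi)$ evaluations. Here we used $\|H(x_0)\|\le L\operatorname{diam}X$ and (9). The lower bounds allow unlimited storage.

## 5. Conclusions

A Gaussian right-hand side gives every monotone equation an error bound on any fixed bounded set that contains its solution. With probability at least $1-\delta$, the constant is $O(w(X)/(\sigma\delta))$, and this order is sharp. For Lipschitz mappings with a localized solution, derivative-free projection methods therefore have an explicit global linear rate, without smoothness or strong monotonicity. A restarted matrix-free method has the best dependence on $Lw(X)/\sigma$, up to logarithmic factors, among methods that are not given $X$.

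These results concern the perturbed equation and do not improve the worst-case complexity for a fixed right-hand side. The constant $8000$ has not been optimized. Two questions remain open: the extension to non-Gaussian noise, and the exact evaluation complexity when $X$ is a prescribed set known to the method, such as a Euclidean ball.
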